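# Short Sequences of Saturating Pushes and Applications to Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The push-relabel algorithm of Fleischer and Iwata minimizes a submodular function on $n$ elements with $O(n^3)$ pushes. A push raises one coordinate of a base and lowers another until it is blocked. We ask how many pushes are needed if they are chosen as well as possible. Scanning all pairs gives the classical bound $n^2/4$. We prove that, for every submodular function, $O(n^{3/2})$ pushes close half of the gap to optimality. Hence, for an integer-valued function bounded by $M$ in absolute value, $O(n^{3/2}\log M)$ pushes lead from any integral base to an optimal one. This is subquadratic when $\log M=o(\sqrt n)$. For cut functions of networks we replace $n^{3/2}$ by $n^{1+o(1)}$, and this exponent is optimal. Applications include short walks to a prescribed extreme base. The bounds concern the number of pushes, and do not give a faster minimization algorithm.

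## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* when $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. We assume $f(\emptyset)=0$. The points of

$$\mathrm B(f)=\{x\in\mathbf R^V \mid x(V)=f(V),\ x(X)\le f(X)\text{ for all }X\subseteq V\}$$

are called *bases*. With $x^-(v)=\min\{0,x(v)\}$, a theorem of Edmonds [5] gives

$$\min_{X\subseteq V} f(X)=\max_{x\in \mathrm B(f)}x^-(V).\tag{1}$$

Combinatorial algorithms for submodular function minimization (SFM) [3, 11, 13] approach a maximizer of (1) by changing two coordinates of a base at a time. Fleischer and Iwata [8] organize these changes into $O(n^3)$ *pushes*. A push from $s$ to $t$ transfers as much of the positive value $x(s)$ to $t$ as $\mathrm B(f)$ permits. The algorithm thus chooses a pair, and the polyhedron determines the amount. We ask how short a sequence of pushes can be when the pairs are chosen freely, without regard to distance labels.

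The best bound we know of is $n^2/4$. It comes from scanning all pairs, the argument behind the classical theorem that any base can be transformed into any other by $\lfloor n^2/4\rfloor$ exchanges [10, Section 3.3]. For integer values bounded by $M$ there is also the trivial bound $O(M)$.

The usual routes to short walks give nothing better. Paths along edges of polymatroids, studied by Topkis [15], already need $\binom n2$ steps on the permutohedron. In a circuit walk [1], the best step closes a $1/n$ fraction of the gap [4], but such a step may change all coordinates at once. The best push may close only a $4/n^2$ fraction. Faster algorithms for SFM, such as [12, 6], bound oracle calls and running time rather than the length of a push sequence.

We show that $O(n^{3/2})$ pushes always close half of the gap (Theorem 2.1). For cut functions of networks, $n\,2^{O(\log^{4/5}n)}$ pushes suffice (Theorem 3.1), and $n/4$ can be necessary. For integral data, $O(\log M)$ repetitions reach an exact optimum, a prescribed integral base, or a prescribed extreme base (Section 4). We do not know whether the factor $\log M$ can be removed, or whether $3/2$ is the right exponent in general. Our constants are very large.

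The proof makes early pushes enlarge later ones. We first push inside a small set whose capacity is not concentrated on any much smaller set. These pushes can be partly undone in many ways, and we show that this remains true long afterwards, whichever pushes follow. Averaging such a reversal with two forward moves yields a large push. The small set is selected by a density argument of the kind that Erdős and Simonovits [7] use to extract almost regular subgraphs.

### Notation and Definitions

We write $x(X)=\sum_{v\in X}x(v)$, and $\chi_v$ for the unit vector of $v$. The *slack* $\sigma_x(X)=f(X)-x(X)$ of a base $x$ is submodular and nonnegative. Sets of slack zero are *tight*, and they are closed under union and intersection. The largest $\alpha$ with $x+\alpha(\chi_t-\chi_s)\in\mathrm B(f)$ is the *exchange capacity*

$$\alpha(x,t,s)=\min\{\sigma_x(X)\mid t\in X\subseteq V\setminus\{s\}\}.$$

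The *saturating push* from $s$ to $t$ adds $\alpha(x,t,s)(\chi_t-\chi_s)$ to $x$. Its *amount* is $\alpha(x,t,s)$.

We use two standard facts [5, 9, 10, 14].

**(F1)** Let $x$ be a base and $l\le 0\le u$, with infinite entries allowed. Then $\{y\in \mathrm B(f)\mid l\le y-x\le u\}$ is a base polyhedron, and the maximum of $y(Y)-x(Y)$ over it equals
$$\min_X\{\sigma_x(X)+u(Y\setminus X)-l(X\setminus Y)\}.$$

**(F2)** Let $h_1,\dots,h_k$ be monotone submodular functions that vanish on $\emptyset$. If $b\ge0$ and $b(X)\le\sum_i h_i(X)$ for all $X$, then $b=\sum_i b_i$ with $b_i\ge 0$ and $b_i(X)\le h_i(X)$ for all $i$ and $X$.

By (F1), fixing the coordinates of a base outside a set $U$ gives a base polyhedron on $U$, the *slice* on $U$. Its saturating pushes are saturating pushes of $\mathrm B(f)$.

## 2 Saturating Pushes

Fix a partition of $V$ into $S$ and $T$. In Sections 2 and 3, every push is saturating and goes from $S$ to $T$. The *gap* of $x$ is $\sigma_x(T)$, and a push lowers it by its amount.

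**Theorem 2.1** *For every submodular function $f$, partition $(S,T)$ and base $x$, some sequence of $O(n^{3/2})$ pushes reduces the gap by at least half. If $f$ and $x$ are integral, such a sequence can be found in polynomial time with an evaluation oracle.*

### 2.1 Scanning

We first recall the quadratic bound. Take each $s\in S$ in turn, and push from $s$ to every $t\in T$. The push to $t$ leaves a tight set containing $t$ but not $s$, and further pushes from $s$ keep it tight. The union of these sets contains $T$, so it stays tight under all later pushes. The intersection of the unions over all $s$ is $T$. Hence the gap is zero after $|S||T|\le n^2/4$ pushes.

The order of the pushes matters. Let $S=\{s_1,\dots,s_m\}$, $T=\{t_1,\dots,t_m\}$ and $f(X)=|X\cap T|\,|S\setminus X|$. The bases are the net inflow vectors of the complete bipartite network with unit arcs from $S$ to $T$. At $x=0$ the gap is $m^2$, and each of the $m^2$ pushes of the scan has amount $1$.

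Now push from $s_i$ to $t_i$ for $i=1,\dots,m$ instead. The $i$th push has amount $i$. This amount is realized by the flow on the arcs $(s_j,t_k)$ with $j,k\le i<j+k$, and it makes $\{t_1,\dots,t_i\}\cup(S\setminus\{s_i\})$ tight. These $m$ pushes close more than half of the gap, because each reroutes the flow of its predecessors. We shall produce a similar effect for an arbitrary submodular function.

### 2.2 Moves

For $p\in\mathbf R^V$, let $\bar p$ equal $p$ on $T$ and $-p$ on $S$. A vector $p\ge0$ is a *move* at $x$ if $x+\bar p\in\mathrm B(f)$, and a *reverse move* if $x-\bar p\in\mathrm B(f)$. In either case its *size* is $\|p\|=p(S)=p(T)$. A sequence of pushes adds up to a move.

By (F1), for $w\in[0,\infty]^V$,

$$\max\{\|p\|\mid p\le w\text{ is a move at }x\}=\min_X\{\sigma_x(X)+w(X\triangle T)\}.\tag{2}$$

Reverse moves are the moves for the partition $(T,S)$, so they satisfy (2) with $X\triangle S$ in place of $X\triangle T$. Replacing $\mathrm B(f)$ by the base polyhedron $-\mathrm B(f)$ interchanges $S$ and $T$ and preserves moves. Statements about moves are therefore symmetric in the two sides.

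Let $\kappa_x(U)$ be the largest size of a move at $x$ supported in $U$. By (2),

$$\kappa_x(U)=\min\{\sigma_x(X)\mid X\cap U=T\cap U\}.\tag{3}$$

This is the gap of the slice on $U$. In particular, $\kappa_x(\{s,t\})=\alpha(x,t,s)$ for $s\in S$ and $t\in T$.

**Lemma 2.2** *Let $p$ be a move at $x$.*

(a) *$p(U)-\|p\|\le\kappa_x(U)$ for every $U\subseteq V$.*

(b) *$\kappa_x(A\cup A'\cup B)\le\kappa_x(A\cup B)+\kappa_x(A'\cup B)$ for $A,A'\subseteq S$ and $B\subseteq T$.*

(c) *If $b\in\mathbf R^T$ and $0\le b\le p$ on $T$, then some move $p'\le p$ equals $b$ on $T$.*

*These statements also hold with $S$ and $T$ interchanged, and (c) holds on either side for reverse moves.*

*Proof.* If $X$ attains (3), then
$$\kappa_x(U)\ge\bar p(X)\ge p(T\cap U)-p(S\setminus U)=p(U)-\|p\|.$$
For (b), intersect the two minimizers in (3). For (c), let $w$ equal $p$ on $S$ and $b$ on $T$. Since $\sigma_x(X)\ge\bar p(X)$, every $X$ satisfies
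$$\sigma_x(X)+w(X\triangle T)\ge p(T\cap X)+b(T\setminus X)\ge b(T).$$
Now apply (2). ∎

Let $0<\theta\le1/16$. A set $R$ with $\Lambda=\kappa_x(R)$ is *$\ell$-spread* at $x$ if $|R|\le\ell$ and

$$\kappa_x(U)\le\theta\Lambda/32\quad\text{for all }U\subseteq V\text{ with }|U|\le2\theta\ell.\tag{4}$$

The next lemma describes the lasting effect of pushes inside such a set. However the move is continued, no small set can account for all of it.

**Lemma 2.3** *Let $R$ be $\ell$-spread at $x$. Let $d_0\le d$ be moves at $x$, where $d_0$ is supported in $R$ and $\|d_0\|\ge\Lambda/2$. Then $\|d\|-d(Z)\ge\Lambda/4$ for every $Z\subseteq V$ with $|Z|\le\theta\ell$.*

*Proof.* We may assume $Z\ne\emptyset$, so $\theta\ell\ge1$. Put $U_1=Z\cup(R\cap T)$ and $U_2=(R\cap S)\cup(Z\cap T)$. Lemma 2.2(a), applied to $d$ and to $d_0$, gives

$$d(Z)+d((R\cap T)\setminus Z)-\|d\|\le\kappa_x(U_1),\qquad d_0(Z\cap T)\le\kappa_x(U_2).$$

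Also $d((R\cap T)\setminus Z)\ge\|d_0\|-d_0(Z\cap T)$. Therefore

$$\|d\|-d(Z)\ge\Lambda/2-\kappa_x(U_1)-\kappa_x(U_2).$$

Each $U_i$ has at most $\theta\ell$ elements on one side and at most $(1+\theta)\ell$ on the other. Since $\lfloor\theta\ell\rfloor\ge\theta\ell/2$, the latter side splits into at most $2/\theta+3\le4/\theta$ parts of size at most $\theta\ell$. Each part together with the former side is a set to which (4) applies. Lemma 2.2(b) now gives $\kappa_x(U_i)\le\Lambda/8$. ∎

We next turn a reverse move into a move on few elements. Fix a base $z$, a move $p$ at $z$, and a number $a>0$. A reverse move $q$ at $z$ is *admissible* if all its entries are at most $a$ and $p(v)\ge1/2$ whenever $q(v)>0$.

We say that $z$ has *$(j,c)$-covers* if, for every admissible $q$, the following holds both as written and with $S$ and $T$ interchanged:

> There is a move $p'$ at $z$ with at most $j$ nonzero entries in $S$, such that $p'\le q$ on $T$ and $\|p'\|\ge c\|q\|$.

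**Lemma 2.4** *If $z$ has $(j,c)$-covers and $q$ is admissible, then some set $U$ with at most $j$ elements on each side has $\kappa_z(U)\ge c^2\|q\|/3$.*

*Proof.* Take a move $p_1$ with at most $j$ nonzero entries in $S$, with $p_1\le q$ on $T$ and $\|p_1\|\ge c\|q\|$. By Lemma 2.2(c), some reverse move $q_1\le q$ equals $p_1$ on $T$. It is admissible. Hence there is a move $p_2$ with at most $j$ nonzero entries in $T$, with $p_2\le q_1$ on $S$ and $\|p_2\|\ge c^2\|q\|$.

Apply Lemma 2.2(c) twice more. We obtain a reverse move $q_2\le q_1$ that equals $p_2$ on $S$, and a move $p_3\le p_1$ that equals $q_2$ on $T$. The average of the bases $z+\bar p_3$, $z-\bar q_2$ and $z+\bar p_2$ is $z+\bar e$, where $e=p_3/3$ on $S$ and $e=p_2/3$ on $T$. Let $U$ be the support of $e$. ∎

**Lemma 2.5** *If every push at $z$ has amount at most $a$, then $z$ has $(1,1/(2an))$-covers.*

*Proof.* For $s\in S$ and $B\subseteq T$, put $h_s(B)=\kappa_z(\{s\}\cup B)$. By (3), $h_s$ is monotone and submodular, and $h_s(\emptyset)=0$. Lemma 2.2 gives $p(B)\le\kappa_z(S\cup B)\le\sum_s h_s(B)$. By (F2), we can write $p=\sum_s b_s$ on $T$, with $b_s\ge0$ and $b_s(B)\le h_s(B)$ for all $B$. In particular, $b_s(t)\le a$.

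Let $q$ be admissible, and put $b'_s(t)=b_s(t)q(t)/a$. This is at most both $b_s(t)$ and $q(t)$. Moreover,

$$\sum_{s\in S}b'_s(T)=\sum_{t\in T}\frac{p(t)q(t)}a\ge\frac{\|q\|}{2a}.$$

Choose $s$ with $b'_s(T)\ge\|q\|/(2an)$. Every set $X$ avoiding $s$ has $\sigma_z(X)\ge h_s(T\cap X)\ge b'_s(T\cap X)$. Apply (2) with $w$ infinite at $s$, zero on the rest of $S$, and equal to $b'_s$ on $T$. It gives a move supported in $\{s\}\cup T$ that equals $b'_s$ on $T$. The other side follows by symmetry. ∎

### 2.3 The Halving Framework

We describe the construction for an exponent $\beta=1+2\varepsilon$, where $0<\varepsilon\le1/4$. Theorem 2.1 uses $\varepsilon=1/4$. Put

$$\theta=2^{-1-6/\varepsilon},\qquad K=\left\lceil4(32/\theta)^{1/(2\varepsilon)}\right\rceil,\qquad \rho_0=(8K^2)^{-1/\varepsilon},\qquad\delta=\theta\rho_0/2.$$

A constant $C\ge2K$ will be fixed below. The procedure Halve repeats *phases* until the gap is at most half of its initial value. We shall show that it makes at most $Cn^\beta$ pushes.

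A phase starts at a base $x$ with $U=V$. It deletes elements from $U$ one at a time, as long as this can be done without decreasing $\kappa_x(U)/|U|$. It then works in the slice on $U$. *Inside a phase, $V$ and $n$ denote this set and its size.* After scaling, we may assume

$$\kappa_x(V)=n,\qquad\kappa_x(V\setminus\{v\})\le n-1\quad(v\in V).\tag{5}$$

The aim of the phase is an average amount per push of at least

$$r=2n^{1-\beta}/C.$$

If $n\le C/2$, the phase consists of one largest push. By Lemma 2.2(b), its amount is at least $1/n\ge r$.

Otherwise $n\ge K$. Divide each of $S$ and $T$ into at most $K$ parts of size at most $2n/K$. By Lemma 2.2(b), the union $R$ of some two parts has $\kappa_x(R)\ge n/K^2$. With $\rho=4/K$ we thus have

$$|R|\le\rho n,\qquad\kappa_x(R)\ge n\rho^{1+\varepsilon}/K^2.\tag{6}$$

While $\rho>\rho_0$ and $R$ is not $\rho n$-spread at $x$, replace $R$ by a set violating (4), and $\rho$ by $2\theta\rho$. This preserves (6), since $\theta/32=(2\theta)^{1+\varepsilon}$.

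The phase now applies Halve to the slice on $R$. It then applies an operation Advance until the total amount pushed in the phase is at least $4n\rho^\beta$. In this section, Advance makes one largest push. Figure 1 summarizes the phase.

```
Phase(x):
    Pass to a slice and scale, so that (5) holds.
    If n ≤ C/2, make a largest push and stop.
    ρ := 4/K;  choose R satisfying (6).
    While ρ > ρ0 and R is not ρn-spread at x,
        R := a set violating (4);  ρ := 2θρ.
    Apply Halve to the slice on R.
    While the amount pushed in this phase is less than 4nρ^β,
        Advance.
```

Figure 1: One phase of the procedure Halve.

### Correctness and Complexity

**Lemma 2.6** *Suppose Advance is called at a base $z$. Let $p$ be a largest move at $z$, and let $0<a\le K^{-4}$. Then some admissible reverse move has size at least $a\delta n$.*

*Proof.* Write $\ell=\rho n$ and $\Lambda=\kappa_x(R)$. Let $d$ be the move from $x$ to $z$, so that $\Lambda/2\le\|d\|<4n\rho^\beta$. If $\rho\le\rho_0$, then (6) would give $\Lambda\ge8n\rho^\beta$. Hence $\rho>\rho_0$. It follows that $R$ is $\ell$-spread at $x$, and (6) gives $\Lambda\ge\ell/(8K^4)$.

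The vector $d+p$ is a move of size $n$ at $x$. Lemma 2.2(a) with $U=V\setminus\{v\}$, together with (5), shows that $d(v)+p(v)\ge1$ for every $v$. So the set $D=\{v\mid p(v)<1/2\}$ satisfies

$$|D|\le2d(V)=4\|d\|<16\rho^{2\varepsilon}\ell\le\theta\ell/2.$$

The last inequality uses $\rho\le4/K$.

Let $w$ be $0$ on $D$ and $a$ elsewhere. For $X\subseteq V$, put $Z=X\triangle S$. By the reverse form of (2), it suffices to prove $\sigma_z(X)+w(Z)\ge a\theta\ell/2$, since $a\theta\ell/2\ge a\delta n$.

If $|Z|>\theta\ell$, then already $w(Z)\ge a\theta\ell/2$. Suppose $|Z|\le\theta\ell$. Since $z-\bar d$ is a base, Lemma 2.3 gives

$$\sigma_z(X)\ge-\bar d(X)=\|d\|-d(Z)\ge\frac\Lambda4\ge\frac{\ell}{32K^4}\ge\frac{a\theta\ell}2.\qquad∎$$

**Lemma 2.7** *Consider Halve on $N$ elements. Suppose that Halve makes at most $Ck^\beta$ pushes on $k$ elements for every $k<N$. Suppose also that every call of Advance makes a nonempty sequence of pushes of average amount at least $2r$. Then Halve makes at most $CN^\beta$ pushes.*

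*Proof.* Consider a phase with $n>C/2$. Its last loop terminates, since each call of Advance pushes at least $2r$. Let $m\ge4n\rho^\beta$ be the total amount of the phase. The recursive call makes at most $C(\rho n)^\beta=2n\rho^\beta/r\le m/(2r)$ pushes. The calls of Advance make at most $m/(2r)$ more. So every phase has average amount at least $r$.

Let $g$ be the initial gap of Halve. A phase starts at a base $x$ with gap greater than $g/2$, and works on a set $U$ with $\kappa_x(U)/|U|\ge g/(2N)$. In the original scale, its average amount is at least

$$\frac{2\kappa_x(U)}{C|U|^\beta}\ge\frac g{CN^\beta}.$$

The total amount of all phases is at most $g$, and the bound follows. ∎

*Proof of Theorem 2.1.* Take $\varepsilon=1/4$, and choose $C\ge4K^4$ with $C^2>192/\delta$. Consider a call of Advance, and put $a=2r=4/(C\sqrt n)\le K^{-4}$. Suppose every push has amount less than $a$. Lemmas 2.4, 2.5 and 2.6 then give a push of amount at least

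$$\frac{a\delta n}{12a^2n^2}=a\cdot\frac{\delta C^2}{192}>a,$$

a contradiction. So Advance pushes at least $2r$, and Lemma 2.7 proves the bound by induction on the number of elements.

We now make the construction polynomial for integral data. All bases visited are integral. Exchange capacities, values of $\kappa$, largest moves and minimizers in (2) can be computed by SFM. The only other step is the test whether $R$ is spread, and we omit it. We proceed as though $R$ were spread, and check that each call of Advance pushes at least $2r$.

If a check fails, the argument above shows that no admissible reverse move has size $a\delta n$. Let $X$ be a minimizer in the reverse form of (2), with $w$ as in the proof of Lemma 2.6. That proof shows that $\rho>\rho_0$, and that $Z=X\triangle S$ has $|Z|\le\theta\ell$ and $\|d\|-d(Z)<\Lambda/4$. Hence one of the at most $8/\theta$ sets formed in the proof of Lemma 2.3 violates (4). We discard the pushes of the phase, and try again with this set as $R$ and with $2\theta\rho$ as $\rho$. The count in Lemma 2.7 applies unchanged to the pushes that are kept.

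We always have $\rho\ge2\theta\rho_0$. So a phase on $U$ needs $O(1)$ attempts, and its amount is $\Omega(\kappa_x(U))=\Omega(g|U|/N)$. The sets $U$ of one call of Halve therefore have total size $O(N)$. Its recursive calls also have total size $O(N)$, and each has size at most $N/2$. The recursion thus contains polynomially many calls, each of which performs polynomially many SFMs. ∎

## 3 Cut Functions of Networks

The exponent $3/2$ comes from Lemma 2.5, where one element covers a small part of a reverse move. In a network, the contributions of several elements can be added.

Call $\mathrm B(f)$ *orderable* if any two bases $x,y$ admit numbers $\varphi(s,t)\ge0$, indexed by the pairs with $y(s)<x(s)$ and $y(t)>x(t)$, such that

- $y=x+\sum\varphi(s,t)(\chi_t-\chi_s)$, and
- $x+\sum\varphi'(s,t)(\chi_t-\chi_s)$ is a base whenever $0\le\varphi'\le\varphi$.

This is a continuous version of strong base orderability of matroids [2]. The bases in the second condition lie coordinatewise between $x$ and $y$. The property therefore passes to intersections with boxes, and in particular to slices.

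Consider a capacitated directed network whose node set contains $V$. Its *cut function* assigns to $X\subseteq V$ the least capacity of the arcs leaving a node set that meets $V$ in $X$. By the max-flow min-cut theorem, the bases are the net outflow vectors of the feasible flows that are conserved outside $V$.

This base polyhedron is orderable. Indeed, decompose the difference of two such flows conformally into paths and cycles, and let $\varphi$ record the total path flow for each pair of ends. Adding any part of the path flows to the first flow keeps it feasible. Adding a modular function to $f$ only translates $\mathrm B(f)$. The class thus includes cut functions of graphs and hypergraphs, coverage functions, and the functions arising from the parametric networks in [8].

**Theorem 3.1** *If $\mathrm B(f)$ is orderable, then for every partition $(S,T)$ and every base, some sequence of $n\,2^{O(\log^{4/5}n)}$ pushes reduces the gap by at least half.*

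A network of $n/2$ disjoint unit arcs shows that $n/4$ pushes can be necessary. The proof rests on a stronger form of Lemma 2.5.

**Lemma 3.2** *Let $\mathrm B(f)$ be orderable and $1/n\le a\le1/2$. If every push at $z$ has amount at most $a$, then $z$ has $(5an,1/4)$-covers.*

*Proof.* Take $\varphi$ for the bases $z$ and $z+\bar p$. Then $\varphi(s,t)\le a$ and $\sum_s\varphi(s,t)=p(t)$. Let $q\neq0$ be admissible. For $A\subseteq S$, put

$$b_A(t)=\sum_{s\in A}\varphi(s,t),\qquad h(A)=\sum_{t\in T}q(t)\min\{b_A(t)/a,\,1\}.$$

Suppose $h(A)<\|q\|/4$. The elements $t$ with $q(t)>0$ and $b_A(t)\le a/2$ then carry at least half of $\|q\|$. For each such $t$, adding an element $s\notin A$ raises its term in $h$ by at least $q(t)\varphi(s,t)/(2a)$. Also $\sum_{s\notin A}\varphi(s,t)\ge1/2-a/2\ge1/4$. The gains over all $s$ therefore sum to at least $\|q\|/(16a)$, and some $s$ gains at least $\|q\|/(16an)$.

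Starting from $\emptyset$, we reach a set $A$ with $h(A)\ge\|q\|/4$ and $|A|\le\lceil4an\rceil\le5an$. By orderability, some move supported in $A\cup T$ equals $b_A$ on $T$. Lemma 2.2(c) reduces it to a move with entries $q(t)\min\{b_A(t)/a,1\}$ on $T$, whose size is $h(A)$. The other side is symmetric. ∎

*Proof of Theorem 3.1.* Fix $\varepsilon\in(0,1/4]$, and use the framework of Section 2.3 with

$$a=\tfrac1{10}(\delta/3840)^{1/(2\varepsilon)},\qquad C=4/a.$$

Then $a\le K^{-4}$ and $a\ge2r$. Whenever Advance is called, $n>C/2>1/a$. We prove by induction on the number of elements that Halve makes at most $Cn^\beta$ pushes, with Advance defined as follows.

If some push has amount at least $a$, Advance makes it. Otherwise, Lemmas 2.4, 2.6 and 3.2 give a set $U$ with $|U|\le10an<n$ and $\kappa_z(U)\ge a\delta n/48$. Advance then applies Halve to the slice on $U$. By induction, the average amount of these pushes is at least

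$$\frac{a\delta n}{96\,C(10an)^\beta}=\frac{r\delta}{1920\,(10a)^{2\varepsilon}}=2r.$$

Lemma 2.7, applied within the class of orderable polyhedra, completes the induction.

The parameters satisfy $\log(1/\theta)=O(\varepsilon^{-1})$, $\log K=O(\varepsilon^{-2})$, $\log(1/\delta)=O(\varepsilon^{-3})$ and $\log C=O(\varepsilon^{-4})$. For a given $n$, take $\varepsilon=\min\{1/4,(\log_2 n)^{-1/5}\}$. Then $Cn^{1+2\varepsilon}=n\,2^{O(\log^{4/5}n)}$. ∎

## 4 Applications

In this section $f$ is integer-valued, and $|f(X)|\le M$ for all $X$, where $M\ge2$. Let $H(n)$ denote the bound $O(n^{3/2})$ of Theorem 2.1, or the bound $n\,2^{O(\log^{4/5}n)}$ of Theorem 3.1 if $\mathrm B(f)$ is orderable. Saturating pushes keep an integral base integral, also within an integral box. Hence $\lfloor\log_2g\rfloor+1$ halvings close a gap $g\ge1$ exactly.

### Finding an Optimal Base

For $x(s)>0$, a *complete push* from $s$ to $t$ transfers the amount $\min\{x(s),\alpha(x,t,s)\}$. This is the effect on the base of the operation Push in [8].

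**Corollary 4.1** *From any integral base $x$, some sequence of $O(H(n)\log M)$ complete pushes reaches a maximizer of (1).*

*Proof.* Let $S=\{v\mid x(v)>0\}$ and $T=V\setminus S$. Intersect $\mathrm B(f)$ with the box spanned by $0$ and $x$. In this base polyhedron the gap is at most $x(S)\le M$, so $O(H(n)\log M)$ saturating pushes close it.

At a base $y$, such a push has amount $e=\min\{\alpha(y,t,s),\,y(s),\,-y(t)\}$, which we may assume positive. The complete push from $s$ to $t$ has some amount $e'\ge e$. If $e'>e$, it leaves the value $e'-e$ at $t$, and a complete push from $t$ to $s$ returns exactly this amount. So at most two complete pushes simulate each push in the box.

At the final base $y$, we have $\alpha(y,t,s)=0$ whenever $y(t)<0<y(s)$. Let $W$ be the union, over all $t$ with $y(t)<0$, of the smallest tight set containing $t$. Then $W$ is tight, and it contains every negative element and no positive one. Hence $y^-(V)=f(W)$, and $y$ is optimal by (1). ∎

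### Transforming One Base into Another

**Corollary 4.2** *Let $x\neq y$ be integral bases. Then $x$ can be transformed into $y$ within $\mathrm B(f)$ by $O(H(n)\log\|x-y\|_1)$ integral exchanges between two elements, with every coordinate changing monotonically.*

*Proof.* Intersect $\mathrm B(f)$ with the box spanned by $x$ and $y$, and let $T=\{v\mid y(v)>x(v)\}$. The gap of $x$ is $\|x-y\|_1/2$, and $y$ is the only point of gap zero. ∎

This improves the bound $\lfloor n^2/4\rfloor$ of [10] when $\log\|x-y\|_1=o(\sqrt n)$.

### Walking to an Extreme Base

In the last application no box is used, so every step runs to the boundary of $\mathrm B(f)$.

**Corollary 4.3** *Any extreme base can be reached from any integral base by $O(n^{3/2}\log M)$ saturating pushes. If $\mathrm B(f)$ is orderable, $n\,2^{O(\log^{4/5}n)}\log M$ suffice.*

*Proof.* An extreme base is determined by a total order on $V$ whose prefixes are all tight [5]. Suppose the prefixes $L$ and $L\cup U$ are tight at the current base $z$, where $U$ is disjoint from $L$. Let $T$ be the first half of $U$. If $X\cap U=T$, then $(X\cup L)\cap(L\cup U)=L\cup T$ has slack at most $\sigma_z(X)$. By (3), the gap of the slice on $U$ is therefore $\sigma_z(L\cup T)$. Every slack satisfies $\sigma_z(X)\le f(X)+f(V\setminus X)-f(V)\le3M$.

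So $O(H(|U|)\log M)$ pushes inside $U$ make $L\cup T$ tight. They do not affect prefixes that end outside $U$, nor $L\cup U$. Start with $U=V$, and recurse on both halves. In general the costs of the levels decrease geometrically. In the orderable case, the $O(\log n)$ levels are absorbed in the bound. ∎

Every push in this walk goes from a later element of the order to an earlier one. If the order sorts a weight vector decreasingly, the walk maximizes the corresponding linear function over $\mathrm B(f)$ without ever decreasing it.

## References

[1] S. Borgwardt, E. Finhold, and R. Hemmecke, On the circuit diameter of dual transportation polyhedra, *SIAM J. Discrete Math.*, 29 (2015), 113–121.

[2] R. A. Brualdi, Common transversals and strong exchange systems, *J. Combinatorial Theory*, 8 (1970), 307–329.

[3] W. H. Cunningham, On submodular function minimization, *Combinatorica*, 5 (1985), 185–192.

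[4] J. A. De Loera, S. Kafer, and L. Sanità, Pivot rules for circuit-augmentation algorithms in linear optimization, *SIAM J. Optim.*, 32 (2022), 2156–2179.

[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and their Applications* (Gordon and Breach, 1970), 69–87.

[6] A. Ene and H. L. Nguyen, A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403 (2026).

[7] P. Erdős and M. Simonovits, Some extremal problems in graph theory, *Combinatorial Theory and its Applications I* (North-Holland, 1970), 377–390.

[8] L. Fleischer and S. Iwata, A push-relabel framework for submodular function minimization and applications to parametric optimization, *Discrete Appl. Math.*, 131 (2003), 311–322.

[9] A. Frank, *Connections in Combinatorial Optimization* (Oxford University Press, 2011).

[10] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. (Elsevier, 2005).

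[11] S. Iwata, L. Fleischer, and S. Fujishige, A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

[12] H. Jiang, Minimizing convex functions with rational minimizers, *J. ACM*, 70 (2023), Article 5.

[13] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combinatorial Theory*, B80 (2000), 346–355.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency* (Springer-Verlag, 2003).

[15] D. M. Topkis, Paths on polymatroids, *Math. Programming*, 54 (1992), 335–351.
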